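# Primal-dual Interior-Point Methods with Asymmetric Barriers: the Average Parameter Instead of the Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider primal-dual conic problems over a direct product of arbitrary normal cones. Each factor and its dual carry their own, unrelated, normal barriers. Path-following methods solve such problems in $O(\sqrt{\nu}\ln\frac1\epsilon)$ Newton steps, where $\nu$ is the sum of all barrier parameters. We give a randomized infeasible-start method whose expected total work is, up to polylogarithmic factors, that of $\sqrt{1+\nu_*}\,\ln\frac1\epsilon$ Newton steps performed by block elimination. In $\nu_*$, each parameter is weighted by the share of its factor in the cost of one such step. Hence $\nu_*$ never exceeds the largest parameter of a single factor. We assume that an optimal primal-dual pair with zero gap exists, and we count operations in exact real arithmetic. For semidefinite problems with $N$ blocks of order $k$ and a given nested constraint structure of width $O(k^2)$, the work per digit of accuracy drops from $\widetilde O(Nk^{2\omega+1/2})$ to $\widetilde O(Nk^{2\omega}+Nk^{\omega+5/2})$, where $\omega$ is an exponent of matrix multiplication.

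**Keywords:** conic optimization, self-concordant barriers, nonsymmetric cones, path-following methods, infeasible start, operator splitting, arithmetic complexity.

## 1 Introduction

**Motivation.** Nesterov [13] showed that a primal-dual conic problem can be solved from an infeasible start in $O(\sqrt\nu\ln\frac1\epsilon)$ Newton steps even if the barriers for the primal and the dual cone are not conjugate. Recent methods for nonsymmetric cones have a bound of the same order [14, 16, 17]. In applications, the cone is usually a long product $K_1\times\dots\times K_N$, and $\nu=\nu_1+\dots+\nu_N$. Thus the number of factors is paid for twice: in the cost $W$ of one Newton step, and in the number of steps.

In this paper we remove the second payment. Let $\rho_i$ be the cost of one local operation with the factor $K_i$, so that $\sum_i\rho_i\le W$ (the definitions are in Section 2). We replace the total work $\widetilde O(W\sqrt\nu\ln\frac1\epsilon)$ of the method in [13] by the expected work

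$$\widetilde O\Big(W\sqrt{1+\nu_*}\,\ln\tfrac1\epsilon\Big),\qquad \nu_*=\sum_{i=1}^N\frac{\rho_i}{W}\,\nu_i\;\le\;\max_i\nu_i. \tag{1.1}$$

The factors may have any dimensions, and their barriers are accessed only through oracles. We need an optimal pair with zero gap, and we work in exact real arithmetic.

Several methods already cost less than $\sqrt\nu$ factorizations. Most of them keep the short steps and update the linear algebra lazily. Let the problem have $n$ variables and $m$ equations, and let $h$ be the treewidth of its constraint graph. We omit logarithmic factors.

- For factors of bounded dimension, Lee, Song and Zhang [9], extending [5], reach essentially $n^\omega$ operations for the known values of $\omega$. Dong, Lee and Ye [6] reach $nh^2$.
- Gu and Song [7] obtain $nh^{(\omega+1)/2}$ for Linear Programming. Their framework admits large factors, but it pays for an update of the Cholesky factor whenever one of them changes. For $N$ semidefinite blocks of order $k$ and $h=O(k^2)$, it gives $Nk^{2\omega+1/2}$. In this case, dependence on the largest parameter only was therefore known.
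- For dense problems with $n\gg m$, there are the bounds $nm+m^{5/2}$ for Linear Programming [3] and $nm+m^6\sqrt n$ for factors of bounded dimension [11]. When $n$ is a sufficiently large power of $m$, these are better than ours.

From (1.1) we get $nh^{\omega-1}$ for products of power cones, exponential cones and any other cones of bounded dimension. Under mild assumptions on the barriers, this remains true when the dimensions grow as a small power of $h$. For the above semidefinite problems we get $N(k^{2\omega}+k^{\omega+5/2})$.

The work closest to ours in its idea is by Jiang, Kyng and Zöcklein [8]. They solve dense linear programs in $n^{\omega+o(1)}$ operations by writing a long step as a fixed-point equation with one frozen projector, whose solution is bounded in the $\ell_1$-norm. We start from the analogue of this equation for general barriers. Their solver is a coordinate mirror descent built on explicit formulas for the logarithm. Ours is a version of the Peaceman–Rachford scheme [10] in which every factor reacts with its own adaptive delay. Its stability rests on a principle known in control theory: delaying the "wave variables" creates no energy [2]. A Bregman proximal term [4] makes the local problems cheap on average. The central path comes from [13]. Weighted barriers and the search over a tree of sketches were used in [6, 7].

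**Contents.** Section 2 describes the problem, the cost model and the weighted central path. In Section 3 we present a centering procedure which halves the divergence from a target point, using one factorization. Section 4 estimates its cost. In Section 5 we prove the main result, Theorem 3. Section 6 treats two special classes of problems.

**Notation.** We write $|\cdot|$ for the Euclidean norm. Let $f$ be a self-concordant function with positive definite Hessian, and let $\|\cdot\|_x$, $\|\cdot\|_x^*$ be its local norms. Define

$$\beta(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad d(x,y)=\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$

We use the following standard facts (see [12, Chapter 4] and [15, Chapter 2]). With $r=\|y-x\|_x$,

$$d(x,y)\ge\tfrac{r^2}{1+r},\qquad \beta(y,x)\ge r-\ln(1+r). \tag{1.2}$$

Since the conjugate function is self-concordant, the first inequality also holds with $r=\|\nabla f(y)-\nabla f(x)\|_x^*$. If $r=\|y-x\|_x<1$, then $y\in\operatorname{dom}f$ and

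$$\begin{gathered}(1-r)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-r)^{-2}\nabla^2f(x),\qquad d(x,y)\le\tfrac{r^2}{1-r},\\ \|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_x^*\le\tfrac{r^2}{1-r}.\end{gathered} \tag{1.3}$$

Let $\lambda=\|\nabla f(x)\|_x^*$ be the Newton decrement. A damped Newton step decreases $f$ by at least $\lambda-\ln(1+\lambda)$, and the new decrement is at most $2\lambda^2$. If $\lambda\le\frac14$, then the minimizer $x_f$ exists, and

$$\|x-x_f\|_x\le\tfrac13,\qquad f(x)-f(x_f)\le\tfrac12. \tag{1.4}$$

A cone is *normal* if it is closed, convex, pointed and has interior points. A $\nu$-*normal barrier* for it is a self-concordant barrier with $f(tx)=f(x)-\nu\ln t$. For such a barrier and any $u$ in the cone,

$$\nabla^2f(x)x=-\nabla f(x),\qquad\langle\nabla f(x),x\rangle=-\nu,\qquad\|u\|_x\le\langle-\nabla f(x),u\rangle. \tag{1.5}$$

We fix $\omega\in[2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Square roots count as operations. The notation $\widetilde O(\cdot)$ hides a fixed power of $\ln(W+\nu)$. A quantity is *polynomially bounded* if it is at most a fixed power of $W+\nu$.

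## 2 Weighted barrier for primal-dual cone

Consider the pair of problems

$$\min_x\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad \max_{s,y}\{\langle b,y\rangle:\ s+A^Ty=c,\ s\in K^*\}, \tag{2.1}$$

where $K=K_1\times\dots\times K_N$, the cones $K_i\subset R^{n_i}$ are normal, and $A\in R^{m\times n}$ has full row rank. We assume that

$$\text{both problems have optimal solutions, and the duality gap is zero.} \tag{2.2}$$

Strict feasibility is not required. The cones $K_i$ and $K_i^*$ have arbitrary normal barriers $F_{P,i}$ and $F_{D,i}$. Let $\nu_i$ be the sum of their two parameters, and let $\nu=\sum_i\nu_i$. An oracle for the $i$th factor tests whether a point is interior and, if so, returns the gradients and Hessians of these barriers. One call counts as $o_i$ operations. The numbers $\nu_i$ and $o_i$ are known.

The sparsity of $A$ is described by a given rooted binary tree of depth $O(\ln 2N)$, whose leaves are the factors. Each row of $A$ is assigned to the lowest common ancestor of the factors in which it has nonzero entries. The *width* $h$ is the largest number of rows assigned to one node. Every balanced tree has $h\le m$, so no sparsity is assumed.

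A tree decomposition with bags of size at most $h$, for the graph in which two rows are adjacent when they meet a common factor, gives a tree of width at most $h$. Indeed, attach every factor as a new leaf to a bag containing its rows, and duplicate bags until all degrees are at most three. Any set of two or more factors is split by some edge in a ratio no worse than $1:2$, and the rows meeting both parts lie in one bag. It remains to split recursively.

Define

$$\rho_i=o_i+n_i^\omega+n_ih,\qquad W=nh^{\omega-1}+\sum_{i=1}^N\rho_i,\qquad \nu_*=\frac1W\sum_{i=1}^N\rho_i\nu_i. \tag{2.3}$$

Thus $\rho_i$ pays for an oracle call, for a linear system of size $n_i$, and for reading the columns of the $i$th factor. One Newton step of the method in [13], done by block elimination, costs $\widetilde O(W)$ (see Lemma 6).

As in [13], for $v=(x,s,\tau)\in\mathcal C=K\times K^*\times R_+$ define a positive semidefinite matrix $Q$ by

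$$\|v\|_Q^2=\langle Qv,v\rangle=\min_y\Big\{|Ax-\tau b|^2+|s+A^Ty-\tau c|^2+(\langle c,x\rangle-\langle b,y\rangle)^2\Big\}. \tag{2.4}$$

We call $v\in\operatorname{int}\mathcal C$ an $\epsilon$-*solution* if $\|v\|_Q\le\epsilon\tau$. With $y$ from (2.4), the point $(x,s,y)/\tau$ then satisfies the conic constraints, and its residuals and duality gap are at most $\epsilon$.

We split $v$ into blocks $v_i=(x_i,s_i)$ with barriers $F_i=F_{P,i}+F_{D,i}$. The variable $\tau$ and the term $-\ln\tau$ are appended to the first block. Our barrier for $\mathcal C$ is

$$F(v)=\sum_{i=1}^N\rho_iF_i(v_i).$$

Since $\rho_i\ge1$, it is normal, with parameter $\vartheta=\rho_1+\sum_i\rho_i\nu_i\le2W\nu_*$. In what follows, $d_i$ and $\beta_i$ refer to $F_i$, and $d=\sum_i\rho_id_i$ refers to $F$. The next lemma holds for each of these barriers.

**Lemma 1**

*(a) The norms $\|y-x\|_x$ and $\|\nabla f(y)-\nabla f(x)\|_x^*$ are at most $1+d(x,y)$. Their sum $\varrho$ satisfies $\min\{\varrho,\varrho^2\}\le6d(x,y)$.*

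*(b) $1+d(x,z)\le3(1+d(x,y))(1+d(y,z))$.*

*(c) If $\beta(y,x)\le\frac1{20}$, then $d(x,y)\le\frac12$.*

**Proof:**
Let $r$ be the larger of the two norms in (a). By (1.2), $d\ge\frac{r^2}{1+r}\ge r-1$. Since $r\ge\varrho/2$, we also have $d\ge\frac{\varrho^2}{4+2\varrho}$. This proves (a). Further,

$$d(x,z)=d(x,y)+d(y,z)-\langle\nabla f(x)-\nabla f(y),z-y\rangle-\langle\nabla f(z)-\nabla f(y),x-y\rangle .$$

Bounding the last two terms by (a) in the norms at $y$, we get (b). In (c), inequality (1.2) gives $\|y-x\|_x\le\frac12$, and we apply (1.3). □

Let $\bar v\in\operatorname{int}\mathcal C$ be an arbitrary starting point. Then $\|\bar v\|_Q>0$, since otherwise $\langle\bar s,\bar x\rangle=0$. Let $v^{\rm opt}=(x^{\rm opt},s^{\rm opt},1)$ be formed by an optimal pair. We measure the quality of $\bar v$ by

$$R=\|\bar v\|_Q\sum_{i=1}^N\langle-\nabla F_i(\bar v_i),v_i^{\rm opt}\rangle .$$

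The same quantity governs the estimate of Lemma 4 in [13]. Our method does not need to know it. Put

$$v^0=\frac{\sqrt\vartheta}{\|\bar v\|_Q}\,\bar v,\qquad g^0=Qv^0+\nabla F(v^0),\qquad \psi_\mu(v)=\tfrac12\|v\|_Q^2+F(v)-\mu\langle g^0,v\rangle .$$

Up to a constant, $\psi_\mu$ is the sum of $\frac12\|v-\mu v^0\|_Q^2$ and $F(v)-\mu\langle\nabla F(v^0),v\rangle$. For $\mu>0$, the latter function has the unique minimizer $v^0/\mu$, so its level sets are bounded. Hence $\psi_\mu$ has a unique minimizer $v(\mu)$:

$$Qv(\mu)+\nabla F(v(\mu))=\mu g^0,\qquad v(1)=v^0. \tag{2.5}$$

Denote by $\lambda_\mu(v)$ the Newton decrement of $\psi_\mu$ at $v$, and let

$$\alpha=\frac1{3\sqrt{1+\nu_*}}.$$

**Lemma 2** *Let $0<\mu\le1$ and $\lambda_\mu(v)\le\frac14$. Then*

$$\|v\|_Q\le2WR\mu\,\tau,\qquad d\big(v,v((1-\alpha)\mu)\big)\le7W. \tag{2.6}$$

**Proof:**
Put $\chi(\mu)=\mu\langle g^0,v(\mu)\rangle$. By (2.5) and (1.5), $\chi(\mu)=\|v(\mu)\|_Q^2-\vartheta$. In particular, $\langle g^0,v^0\rangle=0$. Monotonicity of $Q+\nabla F$ gives $(\mu-1)\langle g^0,v(\mu)-v^0\rangle\ge0$. Therefore

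$$-\vartheta\le\chi(\mu)\le0,\qquad\|v(\mu)\|_Q\le\sqrt\vartheta .$$

Multiplying (2.5) by $v^{\rm opt}$ and using $Qv^{\rm opt}=0$, we get

$$\frac1{\tau(\mu)}\le\langle-\nabla F(v(\mu)),v^{\rm opt}\rangle=\mu\langle-\nabla F(v^0),v^{\rm opt}\rangle\le\frac{\mu WR}{\sqrt\vartheta}.$$

By (1.4) and (1.3), we have $\|v-v(\mu)\|_Q\le\frac13$, $\tau(\mu)\le\frac43\tau$ and $d(v,v(\mu))\le\frac16$. Thus $\|v\|_Q/\tau\le\frac{16}9WR\mu$.

Now let $\mu'=(1-\alpha)\mu$ and $D_Q=\|v(\mu)-v(\mu')\|_Q$. By (2.5),

$$\begin{aligned}d(v(\mu),v(\mu'))+D_Q^2&=\alpha\mu\langle g^0,v(\mu)-v(\mu')\rangle\\&=\alpha[\chi(\mu)-\chi(\mu')]-\tfrac{\alpha^2}{1-\alpha}\chi(\mu')\;\le\;2\alpha\sqrt\vartheta\,D_Q+2\alpha^2\vartheta .\end{aligned}$$

Hence $d(v(\mu),v(\mu'))\le3\alpha^2\vartheta\le W$. By Lemma 1(b), $d(v,v(\mu'))\le\frac72(1+W)\le7W$. □

## 3 Centering with one factorization

Fix $\mu>0$, the target $v^*=v(\mu)$, and a point $e\in\operatorname{int}\mathcal C$. Our goal is to halve a bound on $d(e,v^*)$.

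In this section we use in every block coordinates in which $\nabla^2F_i(e_i)=I$. Then $\nabla F_i(e_i)=-e_i$, and $\nabla^2F(e)=D=\operatorname{diag}(\rho_iI)$. Let $\|z\|^2=\sum_i\rho_i|z_i|^2$. For an interior point $a$ of the $i$th block, put

$$u(a)=a-e_i,\qquad p(a)=\nabla F_i(a)-\nabla F_i(e_i).$$

Let $u^*$ and $p^*$ have the blocks $u(v_i^*)$ and $p(v_i^*)$, and let $z^*=u^*+p^*$, $w^*=u^*-p^*$. Equation (2.5) reads $Qu^*+Dp^*=-\nabla\psi_\mu(e)$. Equivalently,

$$z^*=Uw^*+r,\qquad U=2(Q+D)^{-1}D-I,\qquad r=-2(Q+D)^{-1}\nabla\psi_\mu(e). \tag{3.1}$$

The matrix $D^{1/2}UD^{-1/2}=2(I+D^{-1/2}QD^{-1/2})^{-1}-I$ is symmetric with spectrum in $[-1,1]$. Hence $\|Uw\|\le\|w\|$ for all $w$.

We need the following parameters:

$$\begin{gathered}J=\lceil\log_2(210W)\rceil,\qquad\sigma=\tfrac1{16J},\qquad\theta=1-\sigma,\qquad L=\lceil\log_2(16W)\rceil,\\ \ell=2^L,\qquad T=60L^2\ell/\sigma,\qquad\delta=\ell/T .\end{gathered} \tag{3.2}$$

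Note that $T$ is an integer multiple of $\ell$, $L\ge4$, $\ell=O(W)$ and $T/\ell=\widetilde O(1)$.

The procedure runs for $T$ ticks. At tick $t$, the blocks emit a vector $w_t$ and receive $z_t=Uw_t+\theta r$. These vectors will never be formed explicitly. A block reacts only after it has accumulated a large input or has waited long enough. In the meantime, it replays its earlier outputs.

Each block has a *state* $a$, which is an interior point of its cone. The block processes an interval $I$ of $k$ consecutive ticks, called a *piece*, as follows.

**Local step.** Compute $\bar z=\frac1k\sum_{t\in I}z_{t,i}$ and $\tilde z=\bar z-\delta\frac{\bar z}{1+|\bar z|}$. Find an interior point $a^+$ such that

$$\zeta=u(a^+)+p(a^+)+\frac\ell k\,[p(a^+)-p(a)]\qquad\text{satisfies}\qquad|\zeta-\tilde z|\le\frac1{WT(\ell+|\tilde z|)}. \tag{3.3}$$

Replace $a$ by $a^+$, and return $w_I=2u(a^+)-\zeta$.

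A deterministic finite rule for finding $a^+$ is given in Lemma 5. The results of this section hold for any such rule.

A *window* is a dyadic interval $\{(q-1)2^j+1,\dots,q2^j\}\subseteq\{1,\dots,T\}$ with $0\le j\le L$. A window $\Delta$ is *heavy* for block $i$ if $|\sum_{t\in\Delta}z_{t,i}|\ge\ell$. Every block divides the ticks into its own consecutive *batches*.

> **Centering procedure** (3.4)
>
> 1. For each block $i$, set $a=e_i$, fill a *tape* $B_i[1],\dots,B_i[\ell]$ with zero vectors, and open the first batch.
>
> 2. For $t=1,\dots,T$:
>
>    a) If $t$ is the $k$th tick of the current batch of block $i$, then $w_{t,i}=B_i[k]$. Define $z_t=Uw_t+\theta r$.
>
>    b) Block $i$ closes its batch, of length $k$, if (i) a window heavy for $i$ ends at $t$, or (ii) $k(1+d_i(a,e_i))\ge\ell$, or (iii) $t=T$.
>
>    c) On closing, if $k\ge2$, the block applies the local step to the first $k-1$ ticks of the batch and writes the output in $B_i[2],\dots,B_i[k]$. Then, for any $k$, it applies the local step to the last tick and writes the output in $B_i[1]$.
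>
> 3. Let $a_{t,i}$ be the state obtained from the piece of block $i$ containing $t$. Return $a_t=(a_{t,1},\dots,a_{t,N})$ for a uniformly random $t\in\{1,\dots,T\}$.

By rule (ii), no batch is longer than the tape. Until the end of Section 4, we assume that

$$d(e,v^*)\le E,\qquad\tfrac1{30}\le E\le7W. \tag{3.5}$$

Put $d_i^*=d_i(e_i,v_i^*)$. By Lemma 1(a), for $\xi=z_i^*$ and for $\xi=w_i^*$,

$$|\xi|\le2+2E\le\ell,\qquad\min\{|\xi|,|\xi|^2\}\le6d_i^*. \tag{3.6}$$

First we show that the delay introduced by the tape does little harm.

**Lemma 3** *For every block $i$, with the last sum taken over its pieces,*

$$\sum_{t=1}^T|w_{t,i}-\theta w_i^*|^2\le114L^2\ell\,d_i^*+\sum_I|I|\,|w_I-\theta w_i^*|^2 .$$

**Proof:**
A batch of length $k$ reads each of the first $k$ cells once. Then it overwrites them with $|I|$ copies of $w_I$ for each of its pieces. Hence the difference of the two sums telescopes to

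$$\Gamma=\sum_{j=1}^\ell\big(|\theta w_i^*|^2-|B_i[j]-\theta w_i^*|^2\big),$$

where $B_i$ is the final tape. The $j$th term is at most $|w_i^*|^2$, and it is also at most $2|B_i[j]|\,|w_i^*|$.

Consider the first piece $I$ of a batch of length at least two, and let $k=|I|$. The batch was not closed during this piece. Therefore $k(1+d_i(a,e_i))<\ell$, and $I$ contains no heavy window. The interval $I$ is a disjoint union of at most $2L$ windows. Thus $k|\bar z|\le2L\ell$ and $k|\zeta|\le(2L+1)\ell$. By (3.3),

$$\zeta-u(a)-p(a)=(a^+-a)+\big(1+\tfrac\ell k\big)[\nabla F_i(a^+)-\nabla F_i(a)].$$

Since $\nabla F_i$ is monotone, $|a^+-a|\le|\zeta|+|u(a)|+|p(a)|$. Using Lemma 1(a), we obtain

$$k|w_I|\le k\big(4|u(a)|+2|p(a)|+3|\zeta|\big)\le(6L+9)\ell\le9L\ell .$$

A cell $j\ge2$ is either zero, or it was last written by such a piece with $k\ge j-1$. Consequently,

$$\sum_{j=2}^\ell|B_i[j]|\le9L\ell(1+\ln\ell)\le9L^2\ell .$$

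Thus $\Gamma\le|w_i^*|^2+18L^2\ell|w_i^*|\le19L^2\ell|w_i^*|$. Also $\Gamma\le\ell|w_i^*|^2$. It remains to use (3.6). □

Let $\bar z_{t,i}$ be the mean input over the piece of block $i$ containing $t$. Define

$$S_0=\sum_td(a_t,e),\qquad S_1=\sum_td(a_t,v^*),\qquad S_2=\sum_t\|z_t-\bar z_t\|^2,$$

$$S_3=\sum_i\rho_i\sum_I\beta_i(a^+,a),\qquad S_4=\sum_i\rho_i\sum_t\max\{|\bar z_{t,i}|-1,0\}.$$

The sum $S_1$ measures progress. The other four will bound the work.

**Theorem 1** *Under assumption (3.5),*

$$4\sigma S_0+4\theta S_1+S_2+4\ell S_3+\delta S_4\le8\theta\sigma TE. \tag{3.7}$$

*In particular, the output $\hat v$ of (3.4) satisfies $d(\hat v,v^*)\le E/2$ with probability at least $1-\frac1{4J}$.*

**Proof:**
Consider a piece $I$ of length $k$ in block $i$. We follow its input through the local step.

*Averaging.* We have

$$\sum_{t\in I}|z_{t,i}-\theta z_i^*|^2=k|\bar z-\theta z_i^*|^2+\sum_{t\in I}|z_{t,i}-\bar z|^2. \tag{3.8}$$

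*Shrinking.* Let $q=\bar z/(1+|\bar z|)$. Then $|q|\le1$ and $\langle q,\bar z\rangle\ge\max\{|q|^2,|\bar z|-1\}$. By (3.6),

$$2|q||z_i^*|\le\tfrac12|q|^2+2\min\{|z_i^*|,|z_i^*|^2\}\le\tfrac12|q|^2+12d_i^* .$$

Since $\delta\le\frac12$, it follows that

$$\begin{aligned}|\bar z-\theta z_i^*|^2-|\tilde z-\theta z_i^*|^2&=2\delta\langle q,\bar z\rangle-\delta^2|q|^2-2\delta\theta\langle q,z_i^*\rangle\\&\ge\delta\max\{|\bar z|-1,0\}-12\delta d_i^* .\end{aligned} \tag{3.9}$$

*Inexactness.* By (3.3) and $|z_i^*|\le\ell$,

$$|\tilde z-\theta z_i^*|^2\ge|\zeta-\theta z_i^*|^2-\tfrac3{WT}. \tag{3.10}$$

*Reflection.* Write $u^+=u(a^+)$, $p^+=p(a^+)$ and $\hat p=p^++\frac\ell k[p^+-p(a)]$. Then $\zeta=u^++\hat p$ and $w_I=u^+-\hat p$. Therefore

$$\tfrac k4\big(|\zeta-\theta z_i^*|^2-|w_I-\theta w_i^*|^2\big)=k\langle u^+-\theta u_i^*,p^+-\theta p_i^*\rangle+\ell\langle u^+-\theta u_i^*,p^+-p(a)\rangle. \tag{3.11}$$

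Put $a^\theta=\sigma e_i+\theta v_i^*$. Expanding the two scalar products gives

$$\begin{aligned}\langle u^+-\theta u_i^*,p^+-\theta p_i^*\rangle&=\sigma d_i(a^+,e_i)+\theta d_i(a^+,v_i^*)-\theta\sigma d_i^*,\\ \langle u^+-\theta u_i^*,p^+-p(a)\rangle&=\beta_i(a^+,a)+\beta_i(a^\theta,a^+)-\beta_i(a^\theta,a).\end{aligned}$$

The last two terms telescope over the pieces of the block. Their total is at least $-\beta_i(a^\theta,e_i)$, which by convexity is at least $-d_i^*$.

Now sum (3.8)–(3.11) over all pieces, with weights $\rho_i$ and with (3.9), (3.10) multiplied by $k$. Using $\sum_i\rho_i\le W$, $\delta T=\ell$ and Lemma 3, we get

$$\begin{aligned}\sum_t\big(\|z_t-\theta z^*\|^2-\|w_t-\theta w^*\|^2\big)\ge\;&4\sigma S_0+4\theta S_1+S_2+4\ell S_3+\delta S_4\\&-4\theta\sigma TE-(114L^2+16)\ell E-3 .\end{aligned}$$

By (3.1), $z_t-\theta z^*=U(w_t-\theta w^*)$. Hence the left-hand side is nonpositive. Since $L\ge4$ and $E\ge\frac1{30}$,

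$$(114L^2+16)\ell E+3\le116L^2\ell E\le2\sigma TE\le4\theta\sigma TE .$$

This proves (3.7). Finally, the expectation of $d(\hat v,v^*)$ is $S_1/T\le2\sigma E$, and we apply Markov's inequality. □

## 4 Cost of centering

By (3.7), the sums $S_0$, $S_2$ and $S_4$ are $\widetilde O(\ell W)$, and $S_3=\widetilde O(W)$. Since $|z_{t,i}|\le|\bar z_{t,i}|+1+|z_{t,i}-\bar z_{t,i}|^2$, we also have

$$M\stackrel{\rm def}{=}\sum_i\rho_i\sum_t|z_{t,i}|\le2WT+S_2+S_4=\widetilde O(\ell W). \tag{4.1}$$

In particular, all inputs $z_{t,i}$, and the values $d_i(a,e_i)$ for all states $a$, are polynomially bounded.

**Lemma 4** *Let $N_i$ be the number of batches of block $i$. Then $\sum_i\rho_iN_i=\widetilde O(W)$.*

**Proof:**
Windows of equal length are disjoint. Hence rule (i) contributes at most $(L+1)M/\ell$. Rule (iii) contributes at most $W$.

Consider a batch closed by rule (ii), with initial state $a$. Its first piece $I$ covers at least half of it. Let $a^+$ be the state after this piece. If $\beta_i(a^+,a)\le\frac1{20}$, then Lemma 1(b,c) gives $1+d_i(a,e_i)\le\frac92(1+d_i(a^+,e_i))$. Thus

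$$\text{either}\quad\beta_i(a^+,a)>\tfrac1{20},\qquad\text{or}\quad|I|\,(1+d_i(a^+,e_i))\ge\tfrac\ell9 .$$

Therefore rule (ii) contributes at most $20S_3+9(WT+S_0)/\ell$. □

The next lemma is the reason for the last term of $\zeta$ in (3.3). The barrier parameter enters its estimate only through a logarithm.

**Lemma 5** *A point $a^+$ satisfying (3.3) can be found deterministically by $\widetilde O(1+\beta_i(a^+,a))$ damped Newton steps in block $i$. Consequently, all local steps together cost $\widetilde O(W)$ operations, apart from computing the means $\bar z$.*

**Proof:**
Let $\gamma=1+\ell/k$, and consider the self-concordant functions

$$f_\eta(x)=\frac\eta{2\gamma}\,|x+\nabla F_i(a)-\tilde z|^2+\beta_i(x,a),\qquad0<\eta\le1 .$$

Then $\zeta-\tilde z=\gamma\nabla f_1(a^+)$. The decrement of $f_\eta$ at $a$ is at most $\sqrt\eta\,|u(a)+p(a)-\tilde z|$. Let $j\ge1$ be the smallest integer for which this bound is at most $\frac14$ at $\eta=2^{-j}$, and put $x_{2^{-j}}=a$.

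For $\eta=2^{-j},\dots,\frac12$, apply the damped Newton method to $f_{2\eta}$, starting from $x_\eta$, until the decrement is at most $\frac14$. Call the result $x_{2\eta}$. In the last stage, continue until (3.3) holds as well, and put $a^+=x_1$. This rule terminates, so Theorem 1 and the polynomial bounds above apply to it. In particular, $j=\widetilde O(1)$.

Since $f_{2\eta}=2f_\eta-\beta_i(\cdot,a)$, inequality (1.4) gives

$$f_{2\eta}(x_\eta)-f_{2\eta}(x_{2\eta})\le1+\beta_i(x_{2\eta},a)-\beta_i(x_\eta,a).$$

Hence the total decrease over all stages is at most $j+\beta_i(a^+,a)$. Every step from a point with decrement above $\frac14$ gives a decrease by an absolute constant. So there are $O(j+\beta_i(a^+,a))$ such steps.

The remaining steps are at the end of the last stage, and each of them at least halves the decrement. By (1.3) and (1.4), the Hessians of $f_1$ at these iterates are within an absolute factor of $\nabla^2f_1(a^+)$. If $|\xi|\le1$, then $e_i\pm\xi$ belong to the cone of the block. Therefore (1.5) gives, in the local norm of $F_i$,

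$$\|\xi\|_{a^+}\le\langle-\nabla F_i(a^+),e_i\rangle\le d_i(a^+,e_i)+2(\nu_i+1).$$

So these Hessians are polynomially bounded, and $\widetilde O(1)$ further steps ensure (3.3).

One Newton step in block $i$ costs $\widetilde O(\rho_i)$. It remains to use Lemma 4 and $S_3=\widetilde O(W)$. □

We turn to the linear algebra. Nodes of the tree are denoted by $\pi$.

**Lemma 6** *In $\widetilde O(W)$ operations one can compute $\|e\|_Q$ together with the minimizer in (2.4), the Newton direction and decrement of $\psi_\mu$ at $e$, and a representation*

$$U=\Lambda+\sum_\pi X_\pi^TY_\pi. \tag{4.2}$$

*Here $\Lambda$ is block diagonal, and the matrices $X_\pi$, $Y_\pi$ have $O(h)$ rows and vanish outside the columns of the blocks below $\pi$.*

**Proof:**
Let $n(\pi)$ be the number of columns of $A$ below $\pi$. Each level of the tree has at most $n/h$ nodes with $n(\pi)\ge h$. A maximal subtree with $n(\pi)<h$ holds fewer than $h$ rows, since the rows are linearly independent. Move these rows to its top node. The width remains at most $h$, and now only $\widetilde O(n/h)$ nodes hold rows.

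Let $G\succ0$ be block diagonal, and let $S=\kappa I+AGA^T$ with $\kappa\in\{0,1\}$. The product $AG$ costs $\widetilde O(\sum_i(n_ih^{\omega-1}+n_i^\omega))$. The block $S_{\pi\pi'}$ vanishes unless the two nodes lie on a common path to the root. Eliminate the nodes from the leaves upward, applying the same row operations to $A$. The elimination of $\pi$ changes only the blocks of $S$ indexed by pairs of its ancestors, and it subtracts multiples of the rows $A_\pi$ from the rows of these ancestors. Both sparsity patterns are preserved, and we obtain

$$A^TS^{-1}A=\sum_\pi\hat A_\pi^T\hat S_{\pi\pi}^{-1}\hat A_\pi, \tag{4.3}$$

where the hats denote the values at the moment of elimination. Forming and eliminating the blocks of a nonempty node takes $\widetilde O(1+n(\pi)/h)$ products and inversions of matrices of order at most $h$. The total is $\widetilde O(nh^{\omega-1})$. With $G=I$, $\kappa=0$ and a rank-one correction, this elimination also solves the least-squares problem in (2.4).

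In the original coordinates, write $\nabla^2F(e)=H=\operatorname{diag}(H_x,H_s,H_\tau)$. Let $\mathcal M$ be the matrix of the quadratic form in $(v,y)$ obtained by adding $\langle Hv,v\rangle$ to the expression in braces in (2.4). Then $(Q+H)^{-1}$ is the $v$-block of $\mathcal M^{-1}$. Let $\mathcal M_0$ be the same matrix for $b=0$ and $c=0$. Both matrices are positive definite, and their difference has rank at most three. With $P=(I+H_s)^{-1}$, the $v$-block of $\mathcal M_0^{-1}$ is the direct sum of

$$H_x^{-1}-H_x^{-1}A^T(I+AH_x^{-1}A^T)^{-1}AH_x^{-1},\qquad P+PA^T\big(A(I-P)A^T\big)^{-1}AP,\qquad H_\tau^{-1}.$$

By (4.3), it has the form (4.2). The Sherman–Morrison–Woodbury formula gives $\mathcal M^{-1}-\mathcal M_0^{-1}$ after $O(1)$ solves with $\mathcal M_0$. We assign this term, of rank at most three, to the root. Finally, $U$ is obtained from $(Q+H)^{-1}$ by multiplication with block-diagonal matrices and subtraction of $I$. □

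We use the following fact from [1]. Let $\Omega$ have $\varkappa$ rows and independent, equiprobable entries $\pm\varkappa^{-1/2}$. Then, for any fixed $\xi$,

$$\tfrac12|\xi|\le|\Omega\xi|\le2|\xi|\qquad\text{with probability at least }1-2\exp(-\varkappa/24). \tag{4.4}$$

**Theorem 2** *Under assumption (3.5), there is a randomized implementation which, with probability at least $1-\frac1{4J}$, reproduces procedure (3.4) exactly in $\widetilde O(W)$ operations.*

**Proof:**
*Tapes.* Store each tape as a list of runs of equal cells. A batch creates at most two runs. The vector $w_{t,i}$ changes only after a closing, or when reading passes to the next run. In the latter case, the run just read disappears at the next closing. Hence $w_{t,i}$ changes $O(N_i)$ times. The next passage to a new run, and the deadline in rule (ii), are known in advance and are kept in a priority queue.

*Implicit vectors.* We maintain a vector $Z=U\xi+\xi^0$, with $\xi^0$ fixed, under changes of single blocks of $\xi$. Store $y_\pi=Y_\pi\xi$ for all nodes. By (4.2), changing $\xi_i$ or evaluating $Z_i$ involves only $\Lambda_i$ and the path from leaf $i$ to the root. This costs $\widetilde O(n_i^2+n_ih)=\widetilde O(\rho_i)$.

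Draw $\Omega$ as in (4.4). Let $\Omega_\pi$ be obtained from it by zeroing the columns of the blocks not below $\pi$. For $\pi'$ equal to $\pi$ or above it, precompute $C_{\pi\pi'}=\Omega_\pi X_{\pi'}^T$. By summation from the leaves upward, this takes $\widetilde O(\varkappa nh)$ operations. Store also

$$s_\pi=\Omega_\pi(\Lambda\xi+\xi^0)+\sum_{\pi'\text{ in the subtree of }\pi}C_{\pi'\pi'}\,y_{\pi'} .$$

At an internal node, $s_\pi$ is the sum of $C_{\pi\pi}y_\pi$ and the corresponding vectors of its children. So a change of $\xi_i$ costs $\widetilde O(\varkappa\rho_i)$. Moreover,

$$\Omega_\pi Z=s_\pi+\sum_{\pi'\text{ strictly above }\pi}C_{\pi\pi'}\,y_{\pi'} .$$

This vector is available in $\widetilde O(\varkappa h)$ operations, and at the root in $O(\varkappa)$ operations. Below we take $\varkappa=\widetilde O(1)$.

*Search.* To find all $i$ with $|Z_i|\ge\ell$, start at the root and *accept* a tested node if $|\Omega_\pi Z|\ge\ell/2$. Test the children of every accepted node. At an accepted leaf, evaluate $Z_i$ exactly.

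Suppose that the inequalities in (4.4) hold for the restrictions of $Z$ to all subtrees. Then no required block is missed. Every accepted node satisfies $\sum_{i\text{ below }\pi}|Z_i|\ge\ell/4$, so each level has at most $4\sum_i|Z_i|/\ell$ accepted nodes. Since $h\le\rho_i$, the search, including the exact evaluations, costs

$$\widetilde O\Big(1+\frac1\ell\sum_i\rho_i|Z_i|\Big). \tag{4.5}$$

*Heavy windows.* For each $j=0,\dots,L$, keep one such structure with $\xi^0=2^j\theta r$ and $\xi=\sum_{t\in\Delta}w_t$, where $\Delta$ is the last completed window of length $2^j$. Then $Z=\sum_{t\in\Delta}z_t$. The block $\xi_i$ needs no update if $w_{t,i}$ was constant over the last two windows. Thus every change of $w_{t,i}$ causes at most two updates for each $j$, and the new sums are computed from the list of changes. By Lemma 4, all updates cost $\widetilde O(W)$. We search at the end of each window. By (4.5) and (4.1), all searches cost $\widetilde O(T+M/\ell)=\widetilde O(W)$.

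*Means.* Keep two more structures, for $\xi=w_t$ and for $\xi=\sum_{t'\le t}w_{t'}-tw_t$. Both vectors change only in the blocks where $w_t$ changes. They give $z_{t,i}$ and $\sum_{t'\le t}z_{t',i}$ at each closing, and hence the means of the pieces, at cost $\widetilde O(\rho_i)$. The local steps are covered by Lemma 5. The random tick of Step 3 is drawn in advance, and the corresponding states are recorded when they appear.

*Probability.* In the exact run of (3.4), the window sums do not depend on $\Omega$. There are at most $2T$ windows and $2N$ nodes. For $\varkappa=\lceil24\ln(32TNJ)\rceil$, all the inequalities (4.4) needed for that run hold with probability at least $1-\frac1{4J}$. On this event, induction over the ticks shows that the implementation coincides with the exact run. □

## 5 Path-following infeasible-start IPM

The centering procedure controls only the divergence of the barrier. One full Newton step then takes care of the quadratic term.

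**Lemma 7** *If $d(e,v(\mu))\le\frac1{30}$, then the point $v^+=e-[\nabla^2\psi_\mu(e)]^{-1}\nabla\psi_\mu(e)$ is interior, and $\lambda_\mu(v^+)\le\frac14$.*

**Proof:**
Let $v^*=v(\mu)$ and $H=\nabla^2F(e)$. By (1.2), the $H$-norm of $v^*-e$ is at most $\frac15$. By (2.5),

$$v^+-v^*=(Q+H)^{-1}\big[\nabla F(v^*)-\nabla F(e)-H(v^*-e)\big].$$

In view of (1.3), the $(Q+H)$-norm of this vector is at most $\frac1{20}$. Hence its local norm at $v^*$, with respect to $\psi_\mu$, is at most $\frac1{16}$. Applying (1.3) to $\psi_\mu$, we see that $v^+$ is interior and $\lambda_\mu(v^+)\le\frac1{16}(1-\frac1{16})^{-2}<\frac14$. □

Let $\bar W=\widetilde O(W)$ be a budget sufficient for $J$ runs of the implementation in Theorem 2 and two computations from Lemma 6.

> **Path-following method** (5.1)
>
> 1. Choose any $\bar v\in\operatorname{int}\mathcal C$. Set $v=v^0$ and $\mu=1$.
>
> 2. While $\|v\|_Q>\epsilon\tau$:
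>
>    a) Set $\mu'=(1-\alpha)\mu$ and $e=v$.
>
>    b) Repeat $J$ times: replace $e$ by the output of (3.4) for the target $v(\mu')$.
>
>    c) Compute the Newton iterate $v^+$ for $\psi_{\mu'}$ at $e$. If it is interior and $\lambda_{\mu'}(v^+)\le\frac14$, set $v=v^+$ and $\mu=\mu'$.
>
>    An attempt a)–c) is abandoned as soon as it exceeds the budget $\bar W$. Every run of (3.4) uses fresh random choices.

**Theorem 3** *Let problem (2.1) satisfy (2.2), with arbitrary normal cones $K_i$ and arbitrary normal barriers for $K_i$ and $K_i^*$. Let $W$ and $\nu_*$ be defined by (2.3). For every interior starting point and every $\epsilon>0$, method (5.1) terminates with probability one, and its output is always an $\epsilon$-solution. In exact real arithmetic, its expected number of operations, including the oracle calls, is*

$$\widetilde O\Big(W\sqrt{1+\nu_*}\;\ln\big(2+\tfrac R\epsilon\big)\Big),\qquad\text{where }\ \nu_*\le\max_i\nu_i. \tag{5.2}$$

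**Proof:**
The inequality $\lambda_\mu(v)\le\frac14$ holds at the start, and the test in c) preserves it. By Lemma 2, every attempt begins with $d(e,v(\mu'))\le7W$.

Put $E_j=7W2^{-j}$. By the choice of $J$, we have $E_j>\frac1{30}$ for $j<J$, and $E_J\le\frac1{30}$. Suppose that $d(e,v(\mu'))\le E_j$ after $j<J$ runs. By Theorems 1 and 2, with probability at least $1-\frac1{2J}$ the next run stays within its cost bound and ensures $d(e,v(\mu'))\le E_{j+1}$. Hence, by Lemma 7, every attempt succeeds with probability at least $\frac12$, whatever happened before.

By (2.6), the method stops no later than when $\mu\le\epsilon/(2WR)$. This takes $O(\alpha^{-1}\ln(2+WR/\epsilon))$ successful attempts. The expected number of all attempts is at most twice as large, and each costs $\widetilde O(W)$. The bound on $\nu_*$ follows from $\sum_i\rho_i\le W$. □

## 6 Examples

For $N$ factors with equal parameters, the bound (5.2) is smaller than that of [13] by a factor of at least $\sqrt N$, up to logarithms. If the linear algebra of the coupling constraints dominates, the barrier parameters disappear from the bound altogether, except inside logarithms.

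**Corollary 1** *Under the assumptions of Theorem 3, suppose that*

$$o_i=O(n_i^\omega),\qquad\nu_i=O(n_i),\qquad n_i=O\big(h^{\min\{\omega-2,\;1-1/\omega\}}\big),\qquad i=1,\dots,N .$$

*Then an $\epsilon$-solution is found in $\widetilde O\big(nh^{\omega-1}\ln(2+R/\epsilon)\big)$ expected operations.*

**Proof:**
We have $\rho_i\le\rho_i\nu_i=O\big(n_i(n_i^\omega+n_ih)\big)=O(n_ih^{\omega-1})$. Hence $W=O(nh^{\omega-1})$ and $\nu_*=O(1)$. □

This covers all four families tested in [13]: products of rays, of three-dimensional Lorentz cones, of power cones and of exponential cones. With classical matrix multiplication, it allows factors of dimension up to $h^{2/3}$.

If the local equation (3.3) is easier than a general linear system, then smaller weights can be used.

**Corollary 2** *Let problem (2.1) satisfy (2.2), let every $K_i$ be the cone of positive semidefinite matrices of order $k$, and let the given tree have width $h=O(k^2)$. With logarithmic determinant barriers, an $\epsilon$-solution is found in*

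$$\widetilde O\Big(N\big(k^{2\omega}+k^{\omega+5/2}\big)\ln\big(2+\tfrac R\epsilon\big)\Big)$$

*expected operations.*

**Proof:**
The proof of Theorem 3 uses only the following properties of $\rho_i$ and $W$:

- $\rho_i\ge1$, $\ \sum_i\rho_i\le W$, and $n_i(n_i+h)=O(\rho_i)$;
- the computations of Lemma 6 cost $\widetilde O(W)$;
- a local step, with the evaluation of $d_i(a^+,e_i)$, costs $\widetilde O(\rho_i(1+\beta_i(a^+,a)))$.

Take $\rho_i=k^4$ and $W=Nk^{2\omega}$. The first two properties are clear.

For the third, obtain the coordinates of Section 3 by congruence with the Cholesky factors of the matrices in $e_i$. In these coordinates, the equation $\zeta=\tilde z$ splits into equations $X-\gamma X^{-1}=B$, one for each matrix in the block and a scalar one for $\tau$. Here $\gamma\ge1$ and the symmetric matrix $B$ are polynomially bounded. The solution is $X_*=\frac12(B+C^{1/2})$ with $C=B^2+4\gamma I$, and $X_*^{-1}$ is polynomially bounded.

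Run the iteration $Y\leftarrow\frac12(Y+Y^{-1}C)$ from $Y=C$. All iterates are functions of $B$. On each eigenspace, they stay above the square root, and the error is at least halved at each step. Thus $X=\frac12(B+Y)\succeq X_*$, and the accuracy in (3.3) is reached after $\widetilde O(1)$ iterations, each of cost $O(k^3)$.

For these weights, $\nu_*=2k^{5-2\omega}$. It remains to substitute this in (5.2). □

Semidefinite problems of small treewidth are reduced to this format in [7], where the exponent of $k$ is $2\omega+\frac12$. Ours is smaller for every $\omega>2$. For $\omega=2.372$, it is $4.872$ instead of $5.244$. For $\omega=3$, it is $6$ instead of $6.5$, which matches the cost of a single block factorization.

Our estimates have limits. The quantity $W$ is the cost of block elimination. For special sparsity patterns a Newton system can be solved faster, and we do not claim to match such solvers. For a single cone whose local cost dominates, $\nu_*$ is of the order of $\nu$, and (5.2) gives no gain over [13]. We have not optimized the logarithmic factors, studied rounding errors, or tested the method numerically.
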